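# The Price of Linear Time in Stein Goodness-of-Fit Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Random and optimized features reduce the cost of a kernel Stein discrepancy (KSD) from quadratic to linear in the sample size. The resulting tests often lose power in high dimension, and this loss has been attributed to their design. We prove that no choice of features removes it. For a Gaussian target on $\mathbb R^D$ and nonparametric classes of strongly log-concave alternatives indexed by an integer $\ell\ge2$, the minimax sample size is of exact order $N_*=D^{(\ell-1)/2}$. Every test that makes $T$ passes over $N$ points with $B$ bits of memory needs $NTB\gtrsim DN_*^2/\log^3D$. Up to logarithms, a test with boundedly many features and passes therefore needs the square of the minimax sample size. A block-averaged KSD with one fixed kernel attains this trade-off up to logarithms, and its guarantee holds for every well-conditioned log-concave target. The analysis rests on a dimension-free equivalence between an $L^1$ feature Stein discrepancy and the Fisher divergence. Finally, an arbitrarily slight violation of log-concavity makes the minimax sample size exponential.

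## 1 Introduction

Stein discrepancies compare a sample with a target distribution without integrating under the target [1]. The kernel Stein discrepancy [2, 3, 4] has a closed form and is widely used to test goodness of fit, but it sums over all pairs of sample points. Jitkrittum et al. [5] obtained a linear-time test from a few optimized features. Huggins and Mackey [6] observed that this test falls behind quadratic-time tests as the dimension grows, and argued that the loss is avoidable. Their random feature Stein discrepancies (RΦSDs) matched quadratic-time KSDs in experiments with ten features. Their guarantees, however, have constants that depend on the dimension. Later guarantees for fast kernel methods fix or restrict the dimension, or assume spectral decay [7, 8, 9, 10]. Can a test with few features keep the power of the best quadratic-time test in high dimension?

We show that it cannot, and we determine how much is lost. Let $N_*$ be the sample size needed with unlimited computation, which we identify up to a constant. A test that makes $T$ passes and has room for $M$ vector-valued features needs

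$$N\approx\max\{N_*,\ N_*^2/(TM)\}$$

points, up to logarithmic factors, and this many suffice. The lower bound is unconditional and allows the features to be learned from the data. Its alternatives are strongly log-concave, have condition number arbitrarily close to one, and are at Kullback–Leibler divergence $\Omega(D)$ from the target. The upper bound is attained by averaging a suitably chosen KSD over blocks. To analyze that KSD we pass through the $L^1$ discrepancy of [6], which turns out to control the Fisher divergence with constants independent of $D$.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F^2$ for the sum of squared entries of a tensor. The density of $\mathcal N(0,s\,\mathrm{Id})$ is $\varphi_s$, and $\hat y=y/|y|$. Mutual information is $I(\cdot\,;\cdot)$, and logarithms are natural. Constants $c,C>0$ may change between lines and never depend on $D,N,T,B$ or the block size. The symbol $o(1)$ refers to $D\to\infty$.

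## 2 Stein discrepancies with limited memory

Let the target $P$ have density $p$ and Lipschitz score $b=\nabla\log p$. We observe i.i.d. points $X_1,\dots,X_N$ from a distribution $Q$ with density $q$, and test whether $Q=P$. The Langevin Stein operator has components $\mathcal T_dg=b_dg+\partial_dg$. For a feature function $\Phi(x,z)$, the feature Stein discrepancy of order $r$ is [6]

$$\Phi\mathrm{SD}^2_{\Phi,r}(Q,P)=\sum_{d=1}^D\|Q(\mathcal T_d\Phi)\|_{L^r}^2 ,$$

where $\mathcal T_d$ and $Q$ act on $x$ and the norm is taken in $z$. An RΦSD replaces $Q$ by the sample and estimates each norm from $M$ random locations. It can be computed by sweeping through the data while maintaining $MD$ sums. The following model retains only this last property.

**Definition 2.1 ($(T,B)$-test).** A $(T,B)$-test reads $X_1,\dots,X_N$ in order, $T$ times. Between reads it keeps a state in $\{0,1\}^B$. Each update is an arbitrary measurable function of the state, the current point, the step number and a random seed independent of the data. The decision is a function of the final state and the seed.

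The test may depend on $P$ in any way. Neither the seed nor the computation within an update is charged.

**Special cases.** Count memory for the moment in machine words.

- RΦSDs, random Fourier features and Nyström KSDs [7] with $M$ locations use $O(1)$ passes and $O(MD)$ words. This includes locations centered at the sample mean or drawn from the sample.
- Optimizing the locations by $t$ full-batch gradient steps, as in [5], uses $O(t)$ passes and the same memory.
- The quadratic-time KSD can be computed with $N$ passes and $O(D)$ words.

In each case $NTB$ is, up to the word length, the time spent evaluating features or kernels. Simulating a threshold under the null is free in our model. Estimating the full feature covariance from the data instead multiplies both memory and time by $MD$.

**Alternatives.** For $\kappa>1$, let $\mathcal P_\kappa$ be the set of distributions with Lipschitz score and $\kappa^{-1}\mathrm{Id}\preceq-\nabla^2\log q\preceq\kappa\,\mathrm{Id}$ almost everywhere. Let $\lambda_Q$ be the largest $\lambda$ with $-\nabla^2\log q\succeq\lambda\,\mathrm{Id}$. The score error $f=\nabla\log p-\nabla\log q$ defines the *Fisher divergence* and the *roughness*

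$$\mathcal F(Q,P)=\mathbb E_Q|f|^2,\qquad \mathcal R(Q,P)=\frac{\mathbb E_Q\|\nabla f\|_F^2}{\lambda_Q\,\mathcal F(Q,P)} .$$

When $Q$ is an isotropic Gaussian, $\mathcal R$ is the average degree in the Hermite expansion of $f$. We test against

$$\mathcal A(R,\varepsilon)=\{Q\in\mathcal P_\kappa:\ \mathcal F(Q,P)\ge\varepsilon D,\ \ \mathcal R(Q,P)\le R\}.$$

If $P,Q\in\mathcal P_\kappa$ and $\mathcal F\ge\varepsilon D$, then automatically $\mathcal R\le\kappa^3/\varepsilon$. These classes therefore cover all well-conditioned alternatives with a constant error per coordinate, and $R$ grades their difficulty.

Fix $\alpha\in(0,1/2)$. A test *succeeds* against a class if its size is at most $\alpha$ and its power is at least $1-\alpha$ throughout the class.

## 3 Selecting a Stein discrepancy in high dimension

We first find a feature Stein discrepancy with dimension-free guarantees. We then find a KSD that dominates it and has small variance.

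### 3.1 Selecting a feature function

Take $\Phi_s(x,z)=\varphi_s(x-z)$ and $r=1$. The next result is proved in Appendix A.

**Theorem 3.1 (Dimension-free control of the Fisher divergence).** Let $\ell\ge0$ be an integer and $0\le R<\ell+1$. There is $c=c(R,\ell)>0$ with the following property. If $P\ne Q$ have Lipschitz scores, $\lambda_Q>0$ and $\mathcal R(Q,P)\le R$, then for every $D$ and every $s>0$,

$$c\,(1+\lambda_Qs)^{-\ell}\,\mathcal F(Q,P)\ \le\ \Phi\mathrm{SD}^2_{\Phi_s,1}(Q,P)\ \le\ \mathcal F(Q,P).$$

The heat-flow monotonicity of Klartag and Putterman [12] leads to the exponent $R$. Improving it to the integer $\ell$ is what makes our upper and lower bounds meet.

### 3.2 Selecting a kernel

For any center $z_0$, completing the square gives the tilted Gaussian kernel

$$k(x,y)=\int\frac{\varphi_s(x-z)\varphi_s(y-z)}{\varphi_s(z_0-z)}\,dz=\exp\Big(\frac{\langle x-z_0,\,y-z_0\rangle}{s}\Big).$$

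By Cauchy–Schwarz,

$$\mathrm{KSD}_k^2(Q,P)=\sum_d\int\frac{Q(\mathcal T_d\Phi_s)(z)^2}{\varphi_s(z_0-z)}\,dz\ \ge\ \Phi\mathrm{SD}^2_{\Phi_s,1}(Q,P).\tag{1}$$

This is the benefit of $r=1$: the inequality loses no constant and needs no comparison between $Q$ and a Gaussian. For independent $X,X'\sim Q$ we have $\mathrm{KSD}_k^2=\mathbb E\,h(X,X')$, where

$$h(x,y)=k(x,y)\Big[\Big\langle b(x)+\frac{y-z_0}{s},\ b(y)+\frac{x-z_0}{s}\Big\rangle+\frac Ds\Big].$$

Theorem 3.1 favors a small $s$. Since $\langle X-z_0,X'-z_0\rangle$ fluctuates on the scale $\sqrt D$, we can go down to $s=\sqrt D$ while keeping the moments of $k$ bounded. The median heuristic would give $s\asymp D$.

**Definition 3.2 (Block test).** Let $N$ be even, $2\le m\le N/2$ and $s=\sqrt D$. Let $z_0$ be the mean of the first half of the sample. Cut the second half into $\lfloor N/(2m)\rfloor$ blocks of $m$ consecutive points. Let $U$ be the average of $h(X_i,X_j)$ over pairs $i<j$ in a common block. Reject if

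$$U>\tau:=C_0\sqrt{D/(Nm)},$$

where $C_0=C_0(\kappa,\alpha)$ is a sufficiently large constant.

Block averaging is due to Zaremba et al. [11]. The choice $m=2$ gives a linear-time KSD, and $m=N/2$ gives a quadratic-time KSD.

## 4 Goodness-of-fit testing with limited memory

Fix $\kappa>1$, an integer $\ell\ge2$ and $R\in(\ell,\ell+1)$, and put

$$N_*=D^{(\ell-1)/2}.$$

Constants in this section may depend on $\kappa,R,\varepsilon,\alpha$, and $D$ is assumed larger than such a constant. Our upper bound is proved in Appendix B.

**Theorem 4.1 (Power of the block test).** For every $P\in\mathcal P_\kappa$ and $\varepsilon>0$, the block test succeeds against $\mathcal A(R,\varepsilon)$ whenever $Nm\ge CN_*^2$. If $m\le TM$ and $N\le D^\ell$, it can be run with the same guarantee as a $(T,B)$-test with $B=O(MD\log D)$.

The test does not use $\ell$, $R$ or $\varepsilon$. Our main result, proved in Appendix C, shows that no other test does substantially better.

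**Theorem 4.2 (Sample–pass–memory lower bound).** Let $P=\mathcal N(0,\mathrm{Id})$. There is $\varepsilon_0=\varepsilon_0(\kappa,R)>0$ such that, for $\varepsilon\le\varepsilon_0$:

1. Every test that succeeds against $\mathcal A(R,\varepsilon)$ has $N\ge cN_*$.
2. Every $(T,B)$-test that succeeds against $\mathcal A(R,\varepsilon)$ has

$$NTB\ \ge\ \frac{c\,D\,N_*^2}{\log^3D}.$$

Both claims remain true if the alternatives must also satisfy $\mathrm{KL}(Q\|P)\ge\varepsilon D$.

The hard alternatives hide a random tensor in the conditional mean of one group of coordinates. Averaged over the tensor, a single point is essentially Gaussian, so the evidence lies in weak correlations between points. We remove these correlations one dyadic scale at a time and show that a test with little memory cannot notice any of the steps.

Combining the two theorems gives the trade-off announced in the introduction.

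**Corollary 4.3 (The price of limited memory).** In the setting of Theorem 4.2, the minimax sample size is $\Theta(N_*)$. For $B\ge CD\log D$, the smallest sample size $N(T,B)$ at which some $(T,B)$-test succeeds satisfies

$$c\max\Big\{N_*,\ \frac{DN_*^2}{TB\log^3D}\Big\}\ \le\ N(T,B)\ \le\ C\max\Big\{N_*,\ \frac{DN_*^2\log D}{TB}\Big\}.$$

In the following examples, words have $O(\log D)$ bits and logarithmic factors are suppressed.

**Example 4.1 (Linear and near-linear time).** With $O(1)$ features and passes, a test needs $N\gtrsim N_*^2$. For $\ell=3$ it needs $D^2$ points, whereas the quadratic-time KSD needs $O(D)$. With $M=N^\gamma$ features, the near-linear regime of [6], it needs $N\gtrsim N_*^{2/(1+\gamma)}$.

**Example 4.2 (Optimized features).** A test that succeeds with $N=O(N_*)$ points using $M$ features and $T$ passes has $TM\gtrsim N$. If every pass evaluates every feature, it makes $\gtrsim N^2$ feature evaluations. Since $\ell$ is arbitrary, this happens even when $D$ is an arbitrarily small power of $N$.

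Our last result, proved in Appendix D, shows that the sign of the curvature bound in our model is essential.

**Proposition 4.4 (A threshold at log-concavity).** Let $P=\mathcal N(0,\mathrm{Id})$ and $\delta\in(0,1/2]$. Let $\mathcal Q_\pm$ consist of the distributions with Lipschitz score such that

$$\pm\delta\,\mathrm{Id}\preceq-\nabla^2\log q\preceq2\,\mathrm{Id},\qquad\mathrm{KL}(Q\|P)\ge D/20 .$$

For $D\ge D_0(\delta,\alpha)$, the block test with $m=2$ succeeds against $\mathcal Q_+$ using $O(D^{10/\delta})$ points. Every test that succeeds against $\mathcal Q_-$ needs $\exp(c\delta^3D)$ points, where $c$ is universal.

## 5 Discussion and related work

We have determined, up to logarithms, how sample size trades against passes and memory for a nonparametric goodness-of-fit problem in high dimension. The result does not contradict the theorems or experiments of [6], which concern particular reference KSDs and alternatives. It shows that a small number of features cannot match the best KSD uniformly in the dimension. It also reverses the usual assessment of block tests. In fixed dimension they are dominated by compression [8], whereas here they are optimal among all tests with the same passes and memory. Ramdas et al. [23] studied the high-dimensional trade-off within the family of block tests for mean shifts.

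Memory lower bounds are known for one-pass testing of discrete distributions [17] and for other one-pass high-dimensional tests [20]. Multi-pass bounds are known for estimating planted directions [18] and for detecting sparse planted structure [19]. To our knowledge, none treats a nonparametric class of log-concave alternatives with a matching upper bound. Our proof combines two existing ideas: the dyadic hybrids that Dinur [16] used for random permutations, and the interactive data-processing inequality of Hadar, Liu, Polyanskiy and Shayevitz [15].

The first step in the proof of Theorem 3.1 is not new. It follows from [12] and underlies the Gaussian-rate polynomial approximation theorem announced by Bizeul and Klartag (see [13]). Polynomial dependence on the dimension for regression under log-concave measures appears in [14].

Theorem 4.2 concerns sequential access to the data. It leaves open whether a subquadratic algorithm with random access, or with memory for the whole sample, can succeed with $O(N_*)$ points. It would also be useful to remove the logarithmic gap and to extend the lower bound to non-Gaussian targets.

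---

# Appendix

We use the following standard facts [22]. A $\lambda$-strongly log-concave law satisfies the Poincaré and log-Sobolev inequalities

$$\operatorname{Var}g\le\lambda^{-1}\mathbb E|\nabla g|^2,\qquad\operatorname{Ent}g^2\le2\lambda^{-1}\mathbb E|\nabla g|^2 ,$$

and $\mathbb Ee^{t(g-\mathbb Eg)}\le e^{t^2/(2\lambda)}$ for every 1-Lipschitz $g$. In particular, $\mathcal F(Q,P)\ge2\,\mathrm{KL}(Q\|P)$ when $P=\mathcal N(0,\mathrm{Id})$.

We also use two elementary bounds. For any event $E$, any density $q^\circ$ and any nonzero integrable $g\ge0$,

$$\mathrm{KL}(Q\|P)\ge Q(E)\log\frac1{P(E)}-\log2,\qquad\mathrm{TV}\Big(\frac g{\int g},\,q^\circ\Big)\le\|g-q^\circ\|_{L^1}.\tag{2}$$

## A Proof of Theorem 3.1: Dimension-free control of the Fisher divergence

By rescaling we may assume $\lambda_Q=1$. Let $X\sim Q$ and $Z=X+\sqrt s\,G$, with $G$ an independent standard Gaussian vector. Write $e^{-\psi}$ for the density of $Z$, and put $\bar f(z)=\mathbb E[f(X)\mid Z=z]$. Integration by parts gives $Q(\mathcal T_d\Phi_s)=(f_dq)*\varphi_s=e^{-\psi}\bar f_d$. Hence

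$$\Phi\mathrm{SD}^2_{\Phi_s,1}=\sum_d\big(\mathbb E|\bar f_d(Z)|\big)^2 .$$

Define $V_j(s)=\mathbb E\|\nabla^j\bar f(Z)\|_F^2$. Jensen's inequality gives $\Phi\mathrm{SD}^2_{\Phi_s,1}\le V_0\le\mathcal F$, which is the upper bound. Also $V_0>0$, because Gaussian convolution is injective.

The law of $X$ given $Z=z$ is $(1+1/s)$-strongly log-concave, and $\nabla^2\psi(z)=s^{-1}\mathrm{Id}-s^{-2}\operatorname{Cov}(X\mid Z=z)$. Therefore

$$(1+s)^{-1}\mathrm{Id}\preceq\nabla^2\psi\preceq s^{-1}\mathrm{Id}.\tag{3}$$

Let $L=\Delta-\nabla\psi\cdot\nabla$. We use the following facts from [12, Lemma 2.2, Proposition 2.3, Lemma 2.5 and equations (32)–(33)]. They apply because $f$ is Lipschitz and $q$ has Gaussian tails. If $u$ is a partial derivative, of any order, of a component of $\bar f$, then

$$\mathbb E|\nabla u|^2=-\mathbb E[uLu],\qquad\mathbb E(Lu)^2=\mathbb E\|\nabla^2u\|_F^2+\mathbb E\langle\nabla^2\psi\,\nabla u,\nabla u\rangle.\tag{4}$$

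Moreover,

$$V_0'=-V_1,\qquad V_1'=-\mathbb E|L\bar f|^2-\sum_d\mathbb E\langle\nabla^2\psi\,\nabla\bar f_d,\nabla\bar f_d\rangle,\tag{5}$$

and $(V_0,V_1)\to(\mathcal F,\ \mathbb E_Q\|\nabla f\|_F^2)$ as $s\downarrow0$.

**Step 1: the exponent $R$.** By (4) and Cauchy–Schwarz, $V_1^2\le V_0\,\mathbb E|L\bar f|^2$. With (3) and (5), this gives $(V_1/V_0)'\le-(V_1/V_0)/(1+s)$. Integrating, and then using $V_0'=-V_1$, we obtain

$$(1+s)V_1\le RV_0,\qquad V_0(s)\ge(1+s)^{-R}\mathcal F.\tag{6}$$

**Step 2: higher derivatives.** We claim that

$$V_j\le(j!)^2s^{-2j}\mathcal F.\tag{7}$$

Fix $z$, and let $\pi$ be the law of $X$ given $Z=z$. Then $\bar f(z+s\eta)=\mathbb E_\pi[f(X)\,e_\eta(X)]$, where $e_\eta(x)=e^{\langle\eta,x\rangle}/\mathbb E_\pi e^{\langle\eta,X\rangle}$. Let $A_j(x)=\nabla^j_\eta e_\eta(x)|_{\eta=0}$ be the Appell polynomials of $\pi$.

For $j\ge1$ we have $\mathbb E_\pi A_j=0$. Since $\partial_{x_i}e_\eta=\eta_ie_\eta$, a symmetric tensor $S$ with slices $S_i$ satisfies $\partial_i\langle S,A_j\rangle=j\langle S_i,A_{j-1}\rangle$. The Poincaré inequality for $\pi$ and induction give

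$$\mathbb E_\pi\langle S,A_j\rangle^2\le(j!)^2\|S\|_F^2 .$$

Now $s^j\langle S,\nabla^j\bar f_d(z)\rangle=\mathbb E_\pi[f_d\langle S,A_j\rangle]$. Cauchy–Schwarz yields $s^{2j}\|\nabla^j\bar f_d(z)\|_F^2\le(j!)^2\,\mathbb E_\pi f_d^2$. Summing over $d$ and averaging over $z$ proves (7).

**Step 3: the exponent $\ell$.** Put $a_j=s^jV_j$. Apply (4) to the entries of $\nabla^j\bar f$, and use Cauchy–Schwarz and the upper bound in (3). This gives

$$a_{j+1}^2\le a_j(a_{j+2}+a_{j+1}).$$

Thus the ratios $a_{j+1}/a_j$ drop by at most one at each step while they are positive. If $a_1=(\ell+t)a_0$ with $t>0$, it follows that $a_{\ell+1}\ge a_0\prod_{j=0}^\ell(\ell+t-j)\ge\ell!\,t\,a_0$. In every case, then,

$$a_1\le\ell a_0+a_{\ell+1}/\ell!\,.$$

By (5) and (7), with $C_\ell=((\ell+1)!)^2/\ell!$,

$$(s^\ell V_0)'=s^{\ell-1}(\ell a_0-a_1)\ge-C_\ell\,s^{-2}\mathcal F .$$

Integrating from $s_0$ and using (6), we find for $s\ge s_0$ that

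$$s^\ell V_0(s)\ge\big[s_0^\ell(1+s_0)^{-R}-C_\ell/s_0\big]\mathcal F .$$

Since $R<\ell+1$, the bracket is positive for some $s_0=s_0(R,\ell)$. For $s\le s_0$ we use (6) directly. Hence $V_0(s)\ge c(1+s)^{-\ell}\mathcal F$ for all $s>0$.

**Step 4: from $L^2$ to $L^1$.** Let $v_d=\mathbb E\bar f_d^2$, and discard indices with $v_d=0$. Jensen's inequality under the law of $Z$ reweighted by $\bar f_d^2/v_d$ gives

$$(\mathbb E|\bar f_d|)^2\ge v_d\exp(-\operatorname{Ent}(\bar f_d^2)/v_d).$$

By (3), the log-Sobolev inequality and (6), $\sum_d\operatorname{Ent}(\bar f_d^2)\le2(1+s)V_1\le2RV_0$. Jensen's inequality with weights $v_d/V_0$ now gives $\Phi\mathrm{SD}^2_{\Phi_s,1}\ge e^{-2R}V_0$. Step 3 completes the proof. ∎

## B Proof of Theorem 4.1: Power of the block test

Let $Q$ be either $P$ or an alternative, so that $Q\in\mathcal P_\kappa$. Since $m\le N$, the hypothesis makes $N/N_*$, and hence $N/\sqrt D$, as large a constant as we wish.

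Put $e=\mathbb E_QX-z_0$. Then $\mathbb E|e|^2\le2\kappa D/N$, so $|e|^2\le\sqrt D$ with probability at least $1-\alpha/4$. Condition on such a $z_0$.

**Moments of $h$.** Let $X,X'\sim Q$ be independent, with centered versions $Y,Y'$. Averaging the sub-Gaussian bound over Gaussian linear functionals gives $\mathbb Ee^{t|Y|^2}\le(1-2\kappa t)^{-D/2}$ for $0\le t<1/(2\kappa)$. With $\theta=4/\sqrt D$, integrating over $Y'$ first gives

$$\mathbb E\,k(X,X')^4=\mathbb Ee^{\theta\langle Y+e,Y'+e\rangle}\le e^{(\theta+\kappa\theta^2)|e|^2}\,\mathbb Ee^{\theta\langle Y,e\rangle+\kappa\theta^2|Y|^2}\le C(\kappa).\tag{8}$$

The last step uses Cauchy–Schwarz.

Let $\beta=\mathbb E_Qb$ and $\tilde b=b-\beta$. By concentration, $\|\langle v,\tilde b(X)\rangle\|_{L^4}\le C|v|$ for every $v$. Both $|\tilde b(X)|$ and $|X-z_0|$ have $L^8$ norm at most $C\sqrt D$. Consequently

$$\|\langle b(X),b(X')\rangle\|_{L^4}\le|\beta|^2+C|\beta|+C\sqrt D,$$

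$$s^{-1}\|\langle b(X),X-z_0\rangle\|_{L^4}\le C(|\beta|+\sqrt D),\qquad s^{-2}\|\langle X-z_0,X'-z_0\rangle\|_{L^4}\le C .$$

Write $K=\mathrm{KSD}_k^2(Q,P)$. Since $\beta_d=\int Q(\mathcal T_d\Phi_s)(z)\,dz$, inequality (1) gives $|\beta|^2\le K$. Together with (8) and $D/s=\sqrt D$, these bounds show that

$$H:=\|h(X,X')\|_{L^2}\le C(\kappa)\,(K+\sqrt D).\tag{9}$$

**Variance of $U$.** The integral representation of $k$ gives $h(x,y)=\langle\xi(x),\xi(y)\rangle$ for a Hilbert-space feature map $\xi$. It is square integrable under $Q$ once $s>2\kappa$. Put $\mu=\mathbb E\xi(X)$ and $\Sigma=\mathbb E[\xi(X)\otimes\xi(X)]$. Then $|\mu|^2=K$, and $\Sigma$ has Hilbert–Schmidt norm $H$. Therefore

$$\operatorname{Var}\big(\mathbb E[h(X,X')\mid X]\big)\le\langle\mu,\Sigma\mu\rangle\le KH .$$

There are at least $N/(4m)$ independent blocks. The variance formula for U-statistics gives

$$\mathbb EU=K,\qquad\operatorname{Var}U\le\frac{16KH}N+\frac{16H^2}{Nm}.$$

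**Errors.** Under the null, $K=0$ and $\operatorname{Var}U\le C(\kappa)D/(Nm)$. For $C_0$ large, Chebyshev's inequality gives $U\le\tau/2$ with probability at least $1-\alpha/4$.

Under an alternative, Theorem 3.1 and (1) give $K\ge cD^{1-\ell/2}=c\sqrt D/N_*$. So $H\le CN_*K$ by (9), and

$$\frac{\operatorname{Var}U}{K^2}\le\frac{CN_*}N+\frac{CN_*^2}{Nm}.$$

If $Nm/N_*^2$ is large enough, then $K\ge4\tau$, and $U\ge K/2\ge2\tau$ with probability at least $1-\alpha/4$.

**Memory.** Compute $z_0$ during the first half of the first pass. In pass $t$, store the $t$-th group of $M$ points of the current block as they arrive. Add to a running sum the value of $h$ between each stored point and each later point of that block. After $T$ passes every pair has been counted once.

It remains to bound the precision. Store points relative to the mode of $P$, and reject if any point is farther than $D$ from it. Under the null this has probability $o(1)$. By (8) and Markov's inequality, with probability $1-o(1)$ all kernel values used are at most $D^C$. On this event, $h$ has polynomially bounded values and Lipschitz constant in $(x,y,z_0)$ within distance $1/D$ of each triple used. Words of $O(\log D)$ bits therefore change $U$ by less than $\tau/2$, which the margins above absorb. ∎

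## C Proof of Theorem 4.2: Sample–pass–memory lower bound

Let $d=\lfloor D/(\ell+1)\rfloor$, and write a point as $x=(w,y_1,\dots,y_\ell)$ with each part in $\mathbb R^d$. Any leftover coordinates are independent standard Gaussians under all our distributions, and we omit them.

Let $W$ be an $(\ell+1)$-linear form on $\mathbb R^d$ with i.i.d. standard Gaussian coefficients, and put

$$g(y)=W(\cdot,\hat y_1,\dots,\hat y_\ell)\in\mathbb R^d .$$

For a small constant $a\in(0,1/2)$, let $Q_W^\circ$ be the law under which $y$ is standard Gaussian and

$$w\mid y\ \sim\ \mathcal N\big(\sqrt a\,g(y),\,(1-a)\mathrm{Id}\big).$$

### C.1 The hard alternatives

**Lemma C.1.** There are $a,\varepsilon_0>0$, depending only on $\kappa$ and $R$, such that with probability $1-o(1)$ over $W$ there is $Q_W\in\mathcal A(R,\varepsilon_0)$ satisfying

$$\mathrm{KL}(Q_W\|P)\ge\varepsilon_0D,\qquad\mathrm{TV}(Q_W,Q_W^\circ)\le e^{-cD}.$$

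*Proof.* Implied constants in this proof depend only on $\ell$.

**Curvature.** A union bound over a $1/(2\ell+2)$-net of the unit sphere shows that, with probability $1-o(1)$, $|W(v_0,\dots,v_\ell)|\le C\sqrt d$ for all unit vectors. Consider such a $W$. With $\Lambda(x)=\langle w,g(y)\rangle$,

$$u^\circ:=\log\frac{dQ_W^\circ}{dP}=\frac{\sqrt a}{1-a}\Lambda-\frac{a(|w|^2+|g|^2)}{2(1-a)}-\frac d2\log(1-a)=:\sqrt a\,\Lambda+a\Lambda_1 .$$

On the set where every part of $x$ has norm in $[\frac12\sqrt d,2\sqrt d]$, the $j$-th derivative of $g$ has operator norm at most $Cd^{(1-j)/2}$ for $j=0,1,2$. On that set, the $j$-th derivatives of $\Lambda$ and $\Lambda_1$ therefore have operator norm at most $Cd^{1-j/2}$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[\frac34,\frac32]$ and is supported in $[\frac12,2]$. Define $Q_W$ by

$$q_W\propto p\,e^u,\qquad u=u^\circ\,\chi\Big(\frac{|w|}{\sqrt d}\Big)\prod_i\chi\Big(\frac{|y_i|}{\sqrt d}\Big).$$

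By the product rule, everywhere on $\mathbb R^D$,

$$|\nabla u|\le C\sqrt{ad},\qquad\|\nabla^2u\|\le C\sqrt a.\tag{10}$$

So $\lambda_{Q_W}\ge1-C\sqrt a$, and $Q_W\in\mathcal P_\kappa$ for small $a$.

Let $\Omega$ be the set where all the cutoffs equal one. Since $|g|\le C\sqrt d$, for small $a$ both $P(\Omega^c)$ and $Q_W^\circ(\Omega^c)$ are at most $Ce^{-cd}$. As $e^u$ lies between $1$ and $e^{u^\circ}$, we have $\|pe^u-pe^{u^\circ}\|_{L^1}\le P(\Omega^c)+Q_W^\circ(\Omega^c)$. The total variation claim follows from (2).

**Roughness.** Let $r_0,\dots,r_\ell$ be the norms of $w,y_1,\dots,y_\ell$, and $v_0,\dots,v_\ell$ their directions. The joint law of an unconditioned $W$ and $x\sim Q_W^\circ$ can be generated as follows. Draw $x\sim P$ and an independent standard Gaussian form $W'$, and set

$$W=W'+\zeta\otimes v_1\otimes\dots\otimes v_\ell,\qquad\zeta=\sqrt a\,w-(1-\sqrt{1-a})\,W'(\cdot,v_1,\dots,v_\ell).$$

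Indeed, given $y$, this makes $g$ and $w$ standard Gaussian with coordinatewise correlation $\sqrt a$, and leaves the rest of $W$ independent of them.

Let $W_\emptyset$, $W_i$ and $W_{ij}$ be the scalar, vector and matrix obtained by contracting $W$ with all the $v$'s except those indicated. The corresponding contractions of $W'$ have i.i.d. standard Gaussian entries, and the rank-one term changes each by at most $|\zeta|$ in norm. So with probability $1-o(1)$ we have $r_i=(1+o(1))\sqrt d$, $|\zeta|\le3\sqrt{ad}$, and

$$|W_\emptyset|\le4\sqrt{ad},\quad|W_i|=(1+O(\sqrt a))\sqrt d,\quad\|W_{ij}\|_F=(1+o(1))d,\quad\Lambda\ge\tfrac12\sqrt a\,d .$$

Put $\Pi_0=\mathrm{Id}$, and $\Pi_i=\mathrm{Id}-v_iv_i^\top$ for $i\ge1$. Differentiating with respect to the parts of $x$ gives

$$\nabla_i\Lambda=\frac{r_0}{r_i}\Pi_iW_i,\qquad\nabla_i\nabla_j\Lambda=\frac{r_0}{r_ir_j}\Pi_iW_{ij}\Pi_j\ \ (i\ne j),\qquad\|\nabla_i^2\Lambda\|_F\le\frac{r_0}{r_i^2}\big(\sqrt d\,|W_\emptyset|+2|W_i|\big).$$

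There are $\ell+1$ gradient blocks and $\ell(\ell+1)$ off-diagonal Hessian blocks. The term $a\Lambda_1$ contributes $O(a\sqrt d)$ to both $|\nabla u|$ and $\|\nabla^2u\|_F$. Hence, with probability $1-o(1)$,

$$|\nabla u|^2\ge(\ell+1-C\sqrt a)\,ad,\qquad\|\nabla^2u\|_F^2\le(\ell(\ell+1)+C\sqrt a)\,ad,\qquad\Lambda\ge\tfrac12\sqrt a\,d.\tag{11}$$

By Markov's inequality, for all $W$ outside a set of probability $o(1)$, (11) holds with $Q_W^\circ$-probability $1-o(1)$. It then also holds with $Q_W$-probability $1-o(1)$. Use (10) on the exceptional set. Since the score error is $-\nabla u$, we obtain $\mathcal R(Q_W,P)\le\ell+C\sqrt a$, which is at most $R$ for small $a$.

**Separation.** Under $P$, given $y$, the variable $\Lambda$ is centered Gaussian with variance at most $Cd$. So $P(\Lambda\ge\frac12\sqrt a\,d)\le e^{-cad}$. By (2) and (11), $\mathrm{KL}(Q_W\|P)\ge\varepsilon_0D$, and therefore $\mathcal F(Q_W,P)\ge\varepsilon_0D$. ∎

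### C.2 Weak correlations in a stream

The next lemma adapts the argument of [15] to streams, allowing the correlation to vary between pairs.

**Lemma C.2.** Let $(U^j,V^j)$, $j=1,\dots,n$, be independent, jointly Gaussian pairs of standard Gaussian vectors of equal dimension. Put $\rho_j=\|\operatorname{Cov}(U^j,V^j)\|$. Suppose a test makes $T$ passes over $U^1,V^1,\dots,U^n,V^n$ and keeps $B\ge1$ bits between vectors. If all $2n$ vectors are made independent, its rejection probability changes by at most

$$C\Big(TB\sum_j\rho_j^2\Big)^{1/2},$$

where $C$ is universal.

*Proof.* We may assume that every $\rho_j\le1/4$, since otherwise the bound is trivial.

**Reduction to signs.** After rotating each vector, the coordinates of $(U^j,V^j)$ form independent pairs with correlations in $[0,\rho_j]$. A Gaussian pair with correlation $r$ is the weak limit of $(S+G,\,S'+G')/\sqrt2$. Here $(S,S')$ is a normalized sum of independent pairs of uniform signs with correlation $2r$, and $G,G'$ are independent standard Gaussians.

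Averaged over the $G$'s, the rejection probability is a bounded continuous function of the sums. So it converges, under both the correlated and the independent law. Fixing the $G$'s and the seed, it suffices to treat a deterministic test on independent pairs of uniform signs $(U_i,V_i)$. We list these block by block. Their correlations satisfy $0\le r_i\le2\rho_j\le1/2$ for $i$ in block $j$.

**An information bound.** Let $\Pi$ list the states after each vector in each pass. Each update depends only on the previous state and one vector. So the event $\{\Pi=\pi\}$ is a rectangle $\{U\in E_\pi,\ V\in E'_\pi\}$, and under independence it has probability $\mathbb P(U\in E_\pi)\,\mathbb P(V\in E'_\pi)$.

All information quantities below refer to the correlated law. Given $\Pi=\pi$, the vector $U$ lies in $E_\pi$, so

$$I(\Pi;U)\ge\sum_\pi\mathbb P(\Pi=\pi)\log\frac1{\mathbb P(U\in E_\pi)}.$$

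The same holds for $V$, and the entropy of $\Pi$ equals $I(\Pi;U,V)$. The KL divergence $\mathcal K$ of the correlated law of $\Pi$ from its independent law therefore satisfies

$$\mathcal K\le I(\Pi;U)+I(\Pi;V)-I(\Pi;U,V)=I(\Pi;U)-I(\Pi;U\mid V).$$

Put $Z_i=(\Pi,U_{<i},V_{>i})$. Independence of the pairs gives

$$I(U_i;\Pi\mid U_{<i})\le I(U_i;Z_i),\qquad I(U_i;\Pi\mid U_{<i},V)\ge I(U_i;Z_i\mid V_i).\tag{12}$$

By the chain rule,

$$\mathcal K\le\sum_i\big[I(U_i;Z_i)-I(U_i;Z_i\mid V_i)\big]=\sum_i\big[I(U_i;V_i)-I(U_i;V_i\mid Z_i)\big].\tag{13}$$

**One coordinate.** Given $(U_{\le i},V_{\ge i})$, the vectors $U_{>i}$ and $V_{<i}$ are independent, with laws that do not involve $(U_i,V_i)$. By the rectangle property, the law of $(U_i,V_i)$ given $Z_i$ is therefore proportional to

$$(1+r_iuv)(1+\xi_iu)(1+\eta_iv),\qquad u,v\in\{\pm1\},$$

where $\xi_i,\eta_i\in[-1,1]$ are functions of $Z_i$. Let $J(r_i,\xi_i,\eta_i)$ be the mutual information of this law. We claim that for $|r|\le1/2$,

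$$J(r,0,0)-J(r,\xi,\eta)\le Cr^2(\xi^2+\eta^2).\tag{14}$$

If $\xi^2+\eta^2\ge1/4$, this follows from $J(r,0,0)\le r^2$ and $J\ge0$. Near the compact set $\{|r|\le1/2,\ \xi^2+\eta^2\le1/4\}$, the function $J$ is smooth, nonnegative and zero at $r=0$. So $J/r^2$ extends smoothly. It is invariant under $(\xi,\eta)\mapsto(-\xi,-\eta)$, and Taylor's theorem gives (14).

Given $V_i=v$, further conditioning on $Z_i$ moves the mean of $U_i$ by

$$\frac{\xi_i(1-r_i^2)}{1+\xi_ir_iv},$$

which has absolute value at least $|\xi_i|/2$. Pinsker's inequality gives $\mathbb E\xi_i^2\le8I(U_i;Z_i\mid V_i)$.

**One block.** Summing over block $j$ and using (12),

$$\sum_{i\in\text{block }j}\mathbb E\xi_i^2\le8I(U^j;\Pi\mid U^{<j},V)\le8I(U^j;\Pi\mid U^{\ne j},V)\le8TB .$$

The second inequality holds because $U^{>j}$ is independent of $U^j$ given $(U^{<j},V)$. The third holds because, given all other inputs, $\Pi$ is determined by the $T$ states produced on reading $U^j$. Exchanging $U$ with $V$ and reversing the order in the chain rule gives the same bound for $\sum_i\mathbb E\eta_i^2$.

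By (13) and (14), $\mathcal K\le CTB\sum_j\rho_j^2$. Pinsker's inequality completes the proof. ∎

### C.3 Correlations between groups of points

For the $i$-th sample point, put $t_i=\hat y_{i1}\otimes\dots\otimes\hat y_{i\ell}$, and let $\gamma_{ij}=\langle t_i,t_j\rangle$. The $t_i$ are i.i.d. unit vectors with $\mathbb E\,t_it_i^\top=d^{-\ell}\mathrm{Id}$. For $i\ne j$,

$$\mathbb E[\gamma_{ij}^2\mid t_i]=d^{-\ell},\qquad\mathbb E[\gamma_{ij}^4\mid t_i]\le3^\ell d^{-2\ell}.\tag{15}$$

**Lemma C.3.** Let $E,E'$ be disjoint sets of $n\le D^\ell$ indices each, and let $\Gamma=(\gamma_{ij})_{i\in E,j\in E'}$. Then

$$\mathbb E\|\Gamma\|^2\le C(\ell)\,n\,d^{-\ell}\log D .$$

*Proof.* For independent positive semidefinite random matrices $A_i$ of order $n'$, it is proved in [21] that

$$\mathbb E\Big\|\sum_iA_i\Big\|\le2\Big\|\sum_i\mathbb EA_i\Big\|+C\log(2n')\,\mathbb E\max_i\|A_i\|.\tag{16}$$

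Let $\Gamma'$ be the Gram matrix of $(t_j)_{j\in E'}$. It has the same norm as $\sum_{j\in E'}t_jt_j^\top$, so (16) gives $\mathbb E\|\Gamma'\|\le C\log D$.

Let $z_i$ be the rows of $\Gamma$. By (15), $|z_i|^2$ has mean $nd^{-\ell}$ and variance at most $3^\ell nd^{-2\ell}$. Bounding the largest deviation by the root of the sum of squared deviations gives

$$\mathbb E\max_i|z_i|^2\le(1+3^{\ell/2})\,nd^{-\ell}.$$

Given $(t_j)_{j\in E'}$, the rows are independent with $\mathbb E\,z_iz_i^\top=d^{-\ell}\Gamma'$. Apply (16) conditionally to $\Gamma^\top\Gamma=\sum_iz_iz_i^\top$ and take expectations. ∎

### C.4 Completing the proof

We may assume $N\le D^\ell$, since otherwise both claims hold. Let $\mathbb M=\mathbb E_W(Q_W^\circ)^{\otimes N}$. By Lemma C.1, the rejection probabilities of a successful test under $\mathbb M$ and $P^{\otimes N}$ differ by at least

$$1-2\alpha-o(1)-Ne^{-cD}\ \ge\ c.\tag{17}$$

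The $y$-parts of the sample have the same law under both. Given them, the $w$-parts are standard Gaussian under $P^{\otimes N}$. Under $\mathbb M$ they are centered Gaussian with covariance $\Sigma\otimes\mathrm{Id}_d$, where

$$\Sigma=(1-a)\,\mathrm{Id}+a\,(\gamma_{ij})_{i,j\le N}.$$

The matrix $\Sigma$ has unit diagonal, and $\Sigma\succeq\frac12\mathrm{Id}$.

**Claim 1.** For $x\ge-1/2$ we have $x-\log(1+x)\le x^2$. The Gaussian KL formula and (15) give

$$\mathrm{KL}(\mathbb M\|P^{\otimes N})\le\frac d2\,\mathbb E\|\Sigma-\mathrm{Id}\|_F^2\le N^2d^{1-\ell}.$$

Pinsker's inequality and (17) imply $N\ge cN_*$.

**Claim 2.** Append ignored points so that $N=2^\nu$, which at most doubles $N$. For $0\le j\le\nu$, define $\mathbb M_j$ by cutting the sample into consecutive groups of size $2^j$ and drawing each group from $Q_W^\circ$ with its own independent $W$. Then $\mathbb M_\nu=\mathbb M$. Also $\mathbb M_0=P^{\otimes N}$, because $\Sigma$ has unit diagonal.

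Fix $j<\nu$ and condition on the $y$-parts. Whiten the $w$-parts of each group of size $2^j$. The test still reads the whitened groups in order and keeps $B$ bits between them. Under $\mathbb M_j$ these groups are independent standard Gaussian vectors. Under $\mathbb M_{j+1}$ they form $N/2^{j+1}$ independent adjacent pairs. The cross-covariance of a pair has norm at most $a\|\Gamma\|/(1-a)\le\|\Gamma\|$, with $\Gamma$ as in Lemma C.3.

Apply Lemma C.2, and average over the $y$-parts using Jensen's inequality and Lemma C.3. The rejection probabilities under $\mathbb M_j$ and $\mathbb M_{j+1}$ differ by at most

$$C\Big(TB\cdot\frac N{2^{j+1}}\cdot2^jd^{-\ell}\log D\Big)^{1/2}\le C\Big(\frac{NTB\log D}{D^\ell}\Big)^{1/2}.$$

Sum over the $\nu\le C\log D$ values of $j$ and compare with (17). This gives

$$NTB\ge\frac{cD^\ell}{\log^3D}=\frac{cDN_*^2}{\log^3D}.\qquad∎$$

## D Proof of Proposition 4.4: A threshold at log-concavity

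For $Q\in\mathcal Q_+$ we have $\|\nabla f\|\le1$ and $\mathcal F\ge D/10$, so $\mathcal R\le10/\delta$. The first claim follows from Theorem 4.1 with $\kappa=1/\delta$ and $\ell=\lfloor10/\delta\rfloor$.

For the second claim we smooth a random Gaussian mixture until it is almost log-concave, and show that this barely changes its law. Put

$$\theta=\frac\delta{2+\delta},\qquad n=\lceil2/\theta\rceil,\qquad J=\lceil e^{\theta^3D/200}\rceil .$$

Draw $\mu_1,\dots,\mu_J$ independently from $\mathcal N(0,\frac12\mathrm{Id})$. We use the tail bound $\mathbb P(\chi_D^2\le xD)\le(xe^{1-x})^{D/2}$ for $x<1$. It shows that, with probability $1-o(1)$, $|\mu_i-\mu_j|^2\ge D/2$ for all $i\ne j$. Consider such centers.

Write $\phi_y=\varphi_{1/2}(\cdot-y)$, and let $Q^\circ$ have density $J^{-1}\sum_j\phi_{\mu_j}$. For a probability vector $w$, put $\mu_w=\sum_jw_j\mu_j$ and $S_w=\sum_jw_j|\mu_j-\mu_w|^2$. Let $Q$ have density proportional to

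$$\tilde q(x)=\pi^{-D/2}e^{-V(x)},\qquad V(x)=\min_w\big\{|x-\mu_w|^2+\theta S_w\big\}.$$

**Curvature.** We have $V(x)=|x|^2-G^*(2x)$, where $G^*$ is the Legendre transform of

$$G(\mu)=(1-\theta)|\mu|^2+\theta\min\Big\{\sum_jw_j|\mu_j|^2:\ \mu_w=\mu\Big\}.$$

Here $G=+\infty$ outside the convex hull of the centers. Since $G$ is $2(1-\theta)$-strongly convex, $G^*$ is convex with a $1/(2-2\theta)$-Lipschitz gradient. Hence $-\delta\,\mathrm{Id}\preceq\nabla^2V\preceq2\,\mathrm{Id}$.

**Closeness to the mixture.** Clearly $\tilde q\ge\max_j\phi_{\mu_j}$, with equality wherever a minimizing $w$ is a vertex. Suppose that the minimizer at $x$ is not a vertex, and write $d_i=|\mu_i-\mu_w|$. Choose $j$ in the support of $w$ with $d_j^2\le S_w$, and another index $i$ in the support. With $\Delta=\mu_i-\mu_j$, stationarity under moving mass between $i$ and $j$ gives

$$2\langle x-\mu_w,\Delta\rangle=\theta(d_i^2-d_j^2)\ge\theta\big(|\Delta|^2/2-2S_w\big).$$

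It follows that

$$|x-\mu_w-\theta\Delta/4|^2\le|x-\mu_w|^2+\theta^2S_w/2-\theta^2|\Delta|^2/16 .$$

Following Maurey's sampling argument, replace $\mu_w$ on the left by the average of $n$ centers drawn independently from $w$. This increases the expected squared distance by $S_w/n\le\theta S_w/2$. So $|x-y|^2\le V(x)-\theta^2D/32$ for some $y$ in the set

$$\mathcal Y=\Big\{\tfrac1n(\mu_{i_1}+\dots+\mu_{i_n})+\tfrac\theta4(\mu_i-\mu_j)\Big\},\qquad|\mathcal Y|\le J^{n+2}.$$

Therefore, everywhere,

$$\max_j\phi_{\mu_j}\le\tilde q\le\max_j\phi_{\mu_j}+e^{-\theta^2D/32}\sum_{y\in\mathcal Y}\phi_y .$$

Also $\int\min(\phi_{\mu_i},\phi_{\mu_j})\le e^{-|\mu_i-\mu_j|^2/4}\le e^{-D/8}$. Since $n+2\le5/\theta$, for large $D$ we get

$$\Big\|\tilde q-\sum_j\phi_{\mu_j}\Big\|_{L^1}\le J^{n+2}e^{-\theta^2D/32}+J^2e^{-D/8}\le1 .$$

By (2), $\mathrm{TV}(Q,Q^\circ)\le1/J$.

**Separation.** Let $E$ be the union of the balls of squared radius $0.6D$ about the centers. Then $Q(E)=1-o(1)$. A centered ball has the largest Gaussian measure among its translates, so $P(E)\le Je^{-0.055D}$. By (2), $\mathrm{KL}(Q\|P)\ge D/20$. Thus $Q\in\mathcal Q_-$.

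**Indistinguishability.** Draw $N\le J^{1/3}$ points from $Q^\circ$, with the centers random and unconditioned. With probability at least $1-N^2/J$, no center is used twice. Given this event, the points are exactly i.i.d. from $P$. Conditioning on separated centers and replacing $Q^\circ$ by $Q$ changes their law by at most $o(1)+N/J$ in total variation. So a mixture of alternatives in $\mathcal Q_-$ is within $o(1)$ of $P^{\otimes N}$, and no test succeeds. Since $\theta\ge\delta/3$, we have $J^{1/3}\ge\exp(c\delta^3D)$. ∎
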